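\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\eop}{\hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{Optimal Rating Standards: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benkert and Schmutzler determine how demanding a like should be in a model with four product variants and heterogeneous tastes. We give a short proof of their characterization. Consumer value is monotone in the rating standard if tastes are symmetric. An interior standard is optimal if the taste density is continuous and satisfies their boundary condition. For power distributions with equally likely controversial variants and universally obedient receivers, explicit thresholds separate extreme from interior optima. The proof evaluates one sum, the gain from following a rating, in two ways, and it computes no posterior beliefs. The same sum delivers the obedience cutoff and their results on sales.
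\end{abstract}

\section{Introduction}

A traveler who reads that a stranger liked a hotel faces an inference problem. The hotel may be excellent, or it may merely suit the stranger, who cares about the location while the traveler cares about the room. How much the like is worth depends on how easily guests hand out likes. \citet{BS}, henceforth BS, ask which standard serves consumers best. Their answer has three parts, their Propositions 4--6, which together we regard as their main theorem. It covers symmetric populations, biased populations that meet a boundary condition, and a parametric family.

In this paper, we prove all three parts under the assumptions of BS, starting from the primitives of the model. BS first compute the receiver's posteriors, split the value of the rating system into three cases, and then verify obedience separately for each application. We work before the rating is realized. The rated product and its alternative are two independent draws from one distribution, so the gain from following the rating is a sum over pairs of variants. Adding its terms in one order shows who follows the rating. Adding them in another gives the value.

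This simplifies the argument in three places. First, of the six unordered pairs of variants, only one can count against following the rating. That observation settles obedience for symmetric populations and for extreme standards at once. It also yields, in one paragraph, the obedience cutoff that BS establish in eight steps in their Online Appendix. Second, the value of the system is never below the average type's gain from obeying, and the two agree at the extreme standards. The existence of an interior optimum can therefore be settled without asking who obeys at interior standards. Third, in the parametric family, the slope of that gain changes sign at most once. No second derivatives or boundary limits are needed, and the two directions of bias are handled together.

We also recover the sales results of BS (their Propositions 7 and 8), and we identify the product distributions under which receivers obey whatever the distribution of tastes. We do not revisit the extensions in their Section 6 or their computation and comparative statics of the cutoff.

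\subsection{Related Literature}

The closest work is BS, and we know of no other proof of their theorem. The model and the design results are theirs. So are several ingredients that we rederive: that a single condition governs the response to likes and dislikes, the coefficients $A_1$ and $A_2$ below, the idea of examining their signs and the slopes at the extreme standards, and the bound on sales. Our contribution is the route to these results, together with the small additions noted in the text.

The tools are classical. Our double sum is a covariance, and pairing its terms is the usual proof of Chebyshev's sum inequality \citep[pp.~43--44]{HLP}. The link between the value of a binary signal and its covariance with the state is familiar from forecast evaluation. There, a user who is indifferent under the prior gains in proportion to the skill score of \citet{Peirce}; see \citet{Richardson}. The sufficiency part of Proposition~\ref{prop:free} is a four-point case of the inequality of \citet{FKG}. Our proofs invoke none of these results.

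Other recent papers design binary signals in different models. \citet{SSW} compare platforms that use one binary rating scale with platforms that use several, and \citet{GM} choose a recommendation threshold when verification is costly.

We recall the model in Section~\ref{sec:model} and derive the receiver's choice in Section~\ref{sec:receiver}. The main theorem appears in Section~\ref{sec:value} as Propositions~\ref{prop:sym}--\ref{prop:example}. Sales are the subject of Section~\ref{sec:sales}, Section~\ref{sec:further} adds a result on obedience, and Section~\ref{sec:conclusion} closes. The appendix contains every proof in full.

\section{Model}\label{sec:model}

\paragraph{Products and Payoffs}
There are two products, whose unobserved variants are drawn independently from $\{g,1,2,b\}$ with positive probabilities $q_g,q_1,q_2,q_b$. A consumer's type $i\in[-1/2,1/2]$ has an absolutely continuous distribution $F$ with full support and mean $\mu$. The four variants pay
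\[
u_g(i)=1,\qquad u_1(i)=\tfrac12+i,\qquad u_2(i)=\tfrac12-i,\qquad u_b(i)=0.
\]
Thus $g$ is good, $b$ is bad, and $1$ and $2$ are \emph{controversial}. Without further information, either product is worth $U^0(i):=\sum_s q_su_s(i)$. We write $Q:=(q_1+q_2)/2$ and $\sigma:=q_g/q_b$, so that $q_g+q_b=1-2Q$.

\paragraph{Ratings and Choices}
One product has been rated by a \emph{sender} (she), who gives a like if her payoff reaches the \emph{standard} $R\in(0,1)$ and a dislike if it does not. A Bayesian \emph{receiver} (he), who knows the distributions and $R$, sees the rating and picks one of the products. Both types are drawn from $F$, independently of each other and of the variants. Variant $s$ is therefore liked with probability $\phi_s$, where
\[
\phi_g=1,\qquad \phi_1(R)=1-F(R-\tfrac12),\qquad \phi_2(R)=F(\tfrac12-R),\qquad \phi_b=0.
\]
We use these formulas on all of $[0,1]$, so $R=0$ and $R=1$ stand for limits. Both $\phi_1$ and $\phi_2$ fall continuously and strictly from $1$ to $0$. A like occurs with probability $\pi^L:=\sum_s q_s\phi_s$, which lies in $(0,1)$.

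A receiver is \emph{obedient} if he picks the rated product exactly after a like, and \emph{disobedient} if he picks it exactly after a dislike. As in BS, an indifferent receiver obeys. Receivers are \emph{universally obedient} if every type obeys at every standard. The \emph{value} $V(R)$ is the receiver's optimal expected payoff net of $U^0(i)$, averaged over $F$.

\section{Receiver Behavior}\label{sec:receiver}

Let $s$ be the variant of the rated product and $t$ that of the alternative. Compared with always taking the alternative, obedience gains
\begin{equation}\label{eq:G}
G(i,R):=\sum_{s,t}q_sq_t\,\phi_s(R)\,\bigl[u_s(i)-u_t(i)\bigr].
\end{equation}
This number is all that the receiver needs to know.

\begin{lemma}\label{lem:gain}
Type $i$ is obedient if $G(i,R)\ge0$ and disobedient otherwise. His optimal expected payoff is $U^0(i)+|G(i,R)|$.
\end{lemma}

To find the sign of $G$, we combine the terms $(s,t)$ and $(t,s)$.

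\begin{lemma}\label{lem:pairs}
For every type and every $R\in[0,1]$,
\begin{equation}\label{eq:pairs}
G=q_gq_b+\sum_{k=1,2}q_k\bigl[q_g(1-\phi_k)(1-u_k)+q_b\phi_ku_k\bigr]+2i\,q_1q_2(\phi_1-\phi_2).
\end{equation}
Consequently, all types are obedient whenever $q_1q_2|\phi_1-\phi_2|\le q_gq_b$. This includes every standard with $\phi_1=\phi_2$, and all standards at or sufficiently near $0$ and $1$.
\end{lemma}

Intuitively, ratings and tastes agree in putting $g$ at the top and $b$ at the bottom. They can conflict only over the order of the controversial variants, and that conflict is the last term of \eqref{eq:pairs}.

\section{Value of Rating Systems}\label{sec:value}

\subsection{Characterization of the Value}

For $k=1,2$, let $A_k:=u_k(\mu)-U^0(\mu)$ be the average type's gain from getting variant $k$ instead of the unrated product. Define
\begin{equation}\label{eq:W}
W(R):=q_g\bigl(1-U^0(\mu)\bigr)+q_1A_1\phi_1(R)+q_2A_2\phi_2(R).
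\end{equation}

\begin{proposition}\label{prop:value}
The value is continuous on $[0,1]$ and satisfies
\[
V(R)=\int|G(i,R)|\,dF(i)\ \ge\ G(\mu,R)=W(R).
\]
Equality holds whenever all types are obedient, and in particular at $R=0$ and $R=1$.
\end{proposition}

Thus $W$ is what the system would be worth if everybody had to obey, and the freedom to disobey can only add to it.\footnote{BS write the change in the rated product's expected payoff after a like or a dislike as $\Delta_O^r-i\Delta_S^r$, $r\in\{L,D\}$. In that notation, $G=\pi^L(\Delta_O^L-i\Delta_S^L)$ and $-G=(1-\pi^L)(\Delta_O^D-i\Delta_S^D)$. Hence Lemma~\ref{lem:gain} contains their Proposition 1, and Lemma~\ref{lem:pairs} contains their Proposition 2. Splitting $\int|G|\,dF$ where $G$ changes sign gives their Proposition 3.}

\subsection{Design}

Each part of the main theorem now comes down to the shape of $W$.

\subsubsection{Symmetric populations}

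\begin{assumption}\label{ass:sym}
Tastes are symmetric: $F(i)+F(-i)=1$ for every type $i$.
\end{assumption}

\begin{proposition}[BS, Lemma 1 and Proposition 4]\label{prop:sym}
Under Assumption~\ref{ass:sym}, receivers are universally obedient and
\[
V(R)=q_g(1-q_g-Q)+Q(q_b-q_g)\,\phi_1(R).
\]
Hence $V$ is strictly decreasing if $\sigma<1$, strictly increasing if $\sigma>1$, and constant if $\sigma=1$.
\end{proposition}

On average, a controversial variant pays $1/2$. Steering receivers toward it helps exactly when the alternative pays less, that is, when bad products outnumber good ones.

\subsubsection{Asymmetric populations}

\begin{proposition}[BS, Proposition 5]\label{prop:asym}
Suppose that $F$ has a density $f$ that is continuous on $[-1/2,1/2]$, and that
\begin{equation}\label{eq:boundary}
q_1A_1f(-\tfrac12)+q_2A_2f(\tfrac12)<0<q_1A_1f(\tfrac12)+q_2A_2f(-\tfrac12).
\end{equation}
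Then $V$ attains its maximum on $[0,1]$, and every maximizer lies in $(0,1)$.
\end{proposition}

Condition \eqref{eq:boundary} says that $W$ rises as the standard moves inward from either extreme. Since $V$ starts at the same height and never falls below $W$, neither extreme can be optimal. BS also assume $\mu\ne0$ and $f(\pm\frac12)>0$, which our proof does not use.

\subsubsection{A tractable example}

\begin{example}\label{ex:power}
The controversial variants are equally likely, $q_1=q_2=Q$, and types follow the power distribution $F(i)=(i+1/2)^a$ with $a>0$.
\end{example}

BS state their result for this example in terms of an obedience cutoff. Such a cutoff exists for every type distribution.

\begin{lemma}\label{lem:cutoff}
Fix $F$ and $\sigma$, and let $q_1=q_2=Q$ vary over $(0,1/2)$. There is a unique $\bar Q\in(0,1/2]$ such that receivers are universally obedient if and only if $Q\le\bar Q$.
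\end{lemma}

In Example~\ref{ex:power}, we denote this cutoff by $\bar Q(a,\sigma)$. Put
\[
\theta:=\frac{\min\{a,1\}}{a+1}\qquad\text{and, for }Q<\theta,\qquad \kappa:=\frac{\theta-Q}{1-\theta-Q}.
\]
Then $\kappa$ and $1/\kappa$ are the thresholds of BS, namely the smaller and the larger of $\frac{a-Q(a+1)}{1-Q(a+1)}$ and its reciprocal.

\begin{proposition}[BS, Proposition 6]\label{prop:example}
In Example~\ref{ex:power}, let $a\ne1$ and $Q\le\bar Q(a,\sigma)$.
\begin{enumerate}
\item[(i)] If $Q\ge\theta$, then $V$ has a unique maximizer $R^*$, and $R^*\in(0,1)$.
\item[(ii)] If $Q<\theta$, then
\begin{enumerate}
\item[(a)] $V$ is decreasing if and only if $\sigma\le\kappa$;
\item[(b)] $V$ is increasing if and only if $\sigma\ge1/\kappa$;
\item[(c)] for $\kappa<\sigma<1/\kappa$, $V$ has a unique maximizer $R^*$, and $R^*\in(0,1)$.
\end{enumerate}
\end{enumerate}
In cases (i) and (ii)(c), the maximizer is given by
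\begin{equation}\label{eq:Rstar}
\frac{R^*}{1-R^*}=\Bigl(-\frac{A_2}{A_1}\Bigr)^{1/(a-1)}.
\end{equation}
\end{proposition}

The optimum is interior precisely when the average type prefers one controversial variant to the unrated product and the unrated product to the other. Formula \eqref{eq:Rstar} is an addition to the statement of BS. The proof also shows that, in cases (i) and (ii)(c), all maximizers remain interior when $Q>\bar Q(a,\sigma)$. We claim neither uniqueness nor \eqref{eq:Rstar} in that range.

\section{Sales Maximization}\label{sec:sales}

Let $D(R)$ be the probability that the receiver picks the rated product.

\begin{proposition}[BS, Propositions 7 and 8]\label{prop:sales}
\mbox{}
\begin{enumerate}
\item[(i)] If receivers are universally obedient, as they are under Assumption~\ref{ass:sym}, then $D=\pi^L$ is strictly decreasing.
\item[(ii)] If $q_g\ge q_b$, then for any $F$ and all $R\in(0,1)$, $D(R)<\lim_{R'\to0}D(R')=1-q_b$.
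\end{enumerate}
\end{proposition}

Together with Proposition~\ref{prop:sym}, this gives the conflict that BS emphasize. With symmetric tastes and $\sigma>1$, every increase in the standard raises value and lowers sales.

\section{Further Results}\label{sec:further}

Formula \eqref{eq:pairs} also shows when tastes are irrelevant for obedience.

\begin{proposition}\label{prop:free}
Receivers are universally obedient for every $F$ if and only if $q_1q_2\le q_gq_b$.
\end{proposition}

BS motivate their payoffs by two binary quality dimensions: $g$ is high in both, $b$ in neither, and variant $k$ only in dimension $k$. The covariance of the two dimensions is $q_gq_b-q_1q_2$. Disobedience therefore requires that they be negatively correlated. If they are not, then $V=W$ and sales decrease in $R$, however biased the population is.

\section{Conclusion}\label{sec:conclusion}

The design theorem of BS rests on two readings of the gain from obedience. As a sum over pairs of variants, the gain has only one term that can be negative. As a sum over the variants of the rated product, it is affine in the two like probabilities. One question that we leave open is whether all of the classification in Proposition~\ref{prop:example} survives above the obedience cutoff.

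\appendix

\section{Formal Details and Proofs}

\subsection{Receiver Behavior}

\subsubsection{Proof of Lemma~\ref{lem:gain}}

Start from always taking the alternative, which yields $U^0(i)$. Switching to the rated product after a like adds $G$. Switching after a dislike adds the sum \eqref{eq:G} with $1-\phi_s$ in place of $\phi_s$. This equals $-G$, because $\sum_{s,t}q_sq_t(u_s-u_t)=0$. The two decisions are separate, so the receiver makes the first switch if $G\ge0$ and the second if $G<0$. Either way he gains $|G|$. \eop

\subsubsection{Proof of Lemma~\ref{lem:pairs}}

The terms $(s,t)$ and $(t,s)$ of \eqref{eq:G} add up to $q_sq_t(\phi_s-\phi_t)(u_s-u_t)$, and the terms with $s=t$ vanish. Listing the pairs $\{g,b\}$, $\{g,k\}$, $\{k,b\}$ and $\{1,2\}$ gives \eqref{eq:pairs}. The sum over $k$ is nonnegative and $|2i|\le1$, so $G\ge q_gq_b-q_1q_2|\phi_1-\phi_2|$. Finally, $\phi_1-\phi_2$ is continuous and vanishes at $0$ and $1$. \eop

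\subsection{Value of Rating Systems}

\subsubsection{Proof of Proposition~\ref{prop:value}}

Lemma~\ref{lem:gain} gives $V=\int|G|\,dF$, which is continuous because $G$ is continuous on the compact set $[-1/2,1/2]\times[0,1]$. As $G$ is affine in $i$, we have $V\ge\int G\,dF=G(\mu,R)$. Equality holds if all types obey, which they do at $0$ and $1$ by Lemma~\ref{lem:pairs}. Summing \eqref{eq:G} over $t$ first gives $G(\mu,R)=\sum_sq_s\phi_s[u_s(\mu)-U^0(\mu)]=W(R)$. \eop

\subsubsection{Proof of Proposition~\ref{prop:sym}}

Symmetry gives $\phi_1=\phi_2$, so all types obey and $V=W$. It also gives $\mu=0$, so $U^0(\mu)=q_g+Q$ and $A_1=A_2=\frac12-q_g-Q=(q_b-q_g)/2$. Substituting into \eqref{eq:W} yields the formula, and the rest follows because $\phi_1$ is strictly decreasing. \eop

\subsubsection{Proof of Proposition~\ref{prop:asym}}

We have $W'(R)=-q_1A_1f(R-\frac12)-q_2A_2f(\frac12-R)$, so \eqref{eq:boundary} reads $W'(0)>0>W'(1)$. For small $\varepsilon>0$, Proposition~\ref{prop:value} gives $V(\varepsilon)\ge W(\varepsilon)>W(0)=V(0)$, and likewise $V(1-\varepsilon)>V(1)$. Being continuous, $V$ has a maximizer on $[0,1]$, and neither endpoint is one. \eop

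\subsubsection{Proof of Lemma~\ref{lem:cutoff}}

The ratios $q_g/Q$ and $q_b/Q$ are fixed positive multiples of $1/Q-2$. Divide \eqref{eq:pairs} by $Q^2$. The last term becomes independent of $Q$, and the others become nonnegative multiples of these ratios or of their product. So, for each $(i,R)$, $G/Q^2$ is continuous and decreasing in $Q$. The set of $Q$ at which $G\ge0$ for all $(i,R)$ is therefore downward closed and relatively closed in $(0,1/2)$. By Lemma~\ref{lem:pairs} it contains all small $Q$, for which $Q^2\le q_gq_b$. Its supremum is the required $\bar Q$. \eop

\subsubsection{Proof of Proposition~\ref{prop:example}}

Here $\phi_1=1-R^a$, $\phi_2=(1-R)^a$, $\frac12+\mu=\frac{a}{a+1}$ and $U^0(\mu)=q_g+Q$. On $(0,1)$,
\[
W'(R)=-aQ(1-R)^{a-1}h(R),\qquad h(R):=A_1\Bigl(\frac{R}{1-R}\Bigr)^{a-1}+A_2,
\]
where $A_1=\frac{a}{a+1}-q_g-Q$ and $A_2=\frac{1}{a+1}-q_g-Q$. These two numbers differ. The smaller is $(\theta-Q)-q_g$, and the larger is $1-\theta-Q-q_g=q_b-(\theta-Q)$. Hence exactly one of the following occurs.
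\begin{enumerate}
\item $q_g\le\theta-Q$. Then $A_1,A_2\ge0$, so $h>0$ and $W$ is strictly decreasing.
\item $q_b\le\theta-Q$. Then $A_1,A_2\le0$, so $h<0$ and $W$ is strictly increasing.
\item $A_1A_2<0$. Then $A_1$ has the sign of $A_1-A_2=\frac{a-1}{a+1}$, so $h$ is strictly increasing. It vanishes at the point $R^*\in(0,1)$ defined by \eqref{eq:Rstar}. Thus $W$ rises strictly up to $R^*$ and falls strictly afterward.
\end{enumerate}
If $Q\ge\theta$, only the third case is possible. If $Q<\theta$, the identity $q_g+q_b=(\theta-Q)+(1-\theta-Q)$ shows that the first case is equivalent to $q_g/q_b\le\kappa$ and the second to $q_b/q_g\le\kappa$. For $Q\le\bar Q(a,\sigma)$ we have $V=W$, and since the three shapes exclude one another, the proposition follows.

For arbitrary $Q$, the third case still gives $V(R^*)\ge W(R^*)>W(R)=V(R)$ for $R\in\{0,1\}$, which proves the remark after the proposition. \eop

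\subsection{Sales Maximization}

\subsubsection{Proof of Proposition~\ref{prop:sales}}

An obedient type picks the rated product with probability $\pi^L$, and a disobedient type with probability $1-\pi^L$. Since $\pi^L$ falls strictly from $1-q_b$ to $q_g$, part (i) follows. If $q_g\ge q_b$, both probabilities are below $1-q_b$ on $(0,1)$, and so is $D$. Near $0$, all types obey by Lemma~\ref{lem:pairs}, so $D=\pi^L\to1-q_b$. \eop

\subsection{Further Results}

\subsubsection{Proof of Proposition~\ref{prop:free}}

Sufficiency follows from Lemma~\ref{lem:pairs}, because $|\phi_1-\phi_2|\le1$. Conversely, let $q_1q_2>q_gq_b$ and choose $F$ with $F(0)=\varepsilon$. At $R=1/2$ we have $\phi_1=1-\varepsilon$ and $\phi_2=\varepsilon$, so \eqref{eq:pairs} gives
\[
G(-\tfrac12,\tfrac12)=q_gq_b+\varepsilon(q_1q_g+q_2q_b)-(1-2\varepsilon)q_1q_2.
\]
For small $\varepsilon$ this is negative, and the types near $-1/2$ are disobedient. \eop

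\begin{thebibliography}{9}

\bibitem[Benkert and Schmutzler(2026)]{BS}
Benkert, J.-M. and A. Schmutzler (2026): ``A Theory of Likes,'' arXiv:2408.11362, version of June 9, 2026. First circulated in August 2024 as ``A Theory of Recommendations.''

\bibitem[Fortuin, Kasteleyn, and Ginibre(1971)]{FKG}
Fortuin, C. M., P. W. Kasteleyn, and J. Ginibre (1971): ``Correlation Inequalities on Some Partially Ordered Sets,'' \emph{Communications in Mathematical Physics}, 22, 89--103.

\bibitem[Gao and Ma(2026)]{GM}
Gao, Y. and Y. Ma (2026): ``Recommendations with Costly Verification,'' arXiv:2611.01195.

\bibitem[Hardy, Littlewood, and P\'olya(1952)]{HLP}
Hardy, G. H., J. E. Littlewood, and G. P\'olya (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.

\bibitem[Peirce(1884)]{Peirce}
Peirce, C. S. (1884): ``The Numerical Measure of the Success of Predictions,'' \emph{Science}, 4, 453--454.

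\bibitem[Richardson(2000)]{Richardson}
Richardson, D. S. (2000): ``Skill and Relative Economic Value of the ECMWF Ensemble Prediction System,'' \emph{Quarterly Journal of the Royal Meteorological Society}, 126, 649--667.

\bibitem[Shan, Sun, and Wang(2026)]{SSW}
Shan, L., A. Sun, and J. Wang (2026): ``Two Is Better than One: Optimizing Binary Rating Scales for Online Platforms,'' arXiv:2611.23626.

\end{thebibliography}

\end{document}
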